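\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\law}{law}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{requirement}{Requirement}
\newtheorem*{reqA}{Requirement 1$^+$}
\newtheorem*{reqB}{Requirement 4$^+$}

\title{Exact First Order Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A GAN moves its generator along the gradient of a critic, and this need not be a descent direction for the divergence being minimized. Seward et al.\ (2018) set out four requirements meant to rule this out. They claimed them for the First Order GAN, the last one approximately, given disjoint supports and an optimal critic. We show that two of these claims fail, and we construct a divergence that meets all four requirements exactly, whether or not the supports meet. Its critic is an unconstrained $C^1$ function, and any critic within $\eta$ of optimal yields the steepest descent direction up to $O(\sqrt\eta)$. For any $\lambda>0$ and in any dimension, the divergence is $1/\lambda$-smooth in the generated samples and lies within a factor $1+2\lambda$ of half the squared $1$-Wasserstein distance. No function with this smoothness achieves a smaller factor. Squared kernel distances, Sinkhorn divergences and mini-batch losses achieve no finite factor.
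\end{abstract}

\section{Introduction}

Generative adversarial networks (GANs) \cite{goodfellow} fit a generated distribution $\QQ_\theta$ to a target $\PP$ by minimizing a divergence $\tau(\PP\Vert\QQ_\theta)$, defined as a supremum over critics \cite{liu}. In practice one trains a critic $f$, freezes it, and moves $\theta$ along $\nabla_\theta\E_{\QQ_\theta}[f]$. Nothing in this recipe forces the step to agree with $-\nabla_\theta\tau(\PP\Vert\QQ_\theta)$.

Seward, Unterthiner, Bergmann, Jetchev and Hochreiter \cite{seward} asked for a divergence for which the two do agree. Informally, they require that
\begin{enumerate}
\item[A.] the divergence detects convergence in the Wasserstein distance $W$,
\item[B.] the critic can be trained without non-convex constraints,
\item[C.] the update exists and does not depend on which optimal critic is used,
\item[D.] the update is the direction of steepest descent.
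\end{enumerate}
Their main result \cite[Theorem 2]{seward} asserts these properties for the First Order GAN (FOGAN). It assumes disjoint supports and an optimal critic, and in general it claims D only up to an error which is not estimated. They conjecture that the assumptions can be weakened, and leave approximate critics open.

We construct a divergence $\tau_\lambda$ that has all four properties and needs neither assumption. For all distributions on a compact convex set and \emph{every} continuously differentiable critic $f$,
\[
\frac{W^2}{2(1+2\lambda)}\le\tau_\lambda\le\frac{W^2}{2},
\qquad
\big|\nabla_\theta\tau_\lambda(\PP\Vert\QQ_\theta)+\nabla_\theta\E_{\QQ_\theta}[f]\big|
\le 2A_\theta\sqrt{\gap(f)/\lambda}.
\]
Here $A_\theta$ bounds the generator's Jacobian and $\gap(f)$ is the amount by which $f$ misses the supremum. The divergence is also $1/\lambda$-smooth, and for that smoothness the constant $1+2\lambda$ is the best possible.

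Section \ref{S:notation} fixes notation. Section \ref{S:related} recalls the first three requirements and reviews the smooth losses found since 2018. In Section \ref{S:update} we turn to the fourth, and see that FOGAN violates both A and D. Its update can even be the direction of steepest ascent.

The construction takes two steps. Section \ref{S:shifted} smooths $W^2/2$ by the method of Lasry and Lions \cite{lasry}, which Bertucci and Lions \cite{bertucci} have applied to the $2$-Wasserstein distance. Section \ref{S:fo} contains the main result, Theorem \ref{T:main}: the smoothed distance is an adversarial divergence, whose penalty involves only the values and the gradient of an unconstrained critic. We also show there how to learn the critic from a training set. Finally, Section \ref{S:optimal} gives the lower bounds. The paper is theoretical and reports no experiments.

\section{Notation, Definitions and Assumptions}\label{S:notation}

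Throughout, $X\subset\R^n$ is compact and convex with non-empty interior and diameter $R$. We write $|\cdot|$ for the Euclidean norm, $C^1(X)$ for the restrictions to $X$ of $C^1$ functions on $\R^n$, and $\mathcal P(X)$ for the probability measures on $X$. With $\Pi(\PP,\QQ)$ the set of couplings,
\[
W_p(\PP,\QQ)^p=\min_{\pi\in\Pi(\PP,\QQ)}\int|x-y|^p\,d\pi,\qquad W=W_1 .
\]
We need the following special case of \cite[Definition 2]{seward}.

\begin{definition}[Critic Based Adversarial Divergence]\label{D:adv}
Given a class $\mathcal F\subseteq C(X)$ and a penalty $r_f\in C(X^2)$ for each $f\in\mathcal F$, put
\[
\tau(\PP\Vert\QQ;f)=\E_{x\sim\PP,\,y\sim\QQ}[f(x)-f(y)-r_f(x,y)],\qquad
\tau(\PP\Vert\QQ)=\sup_{f\in\mathcal F}\tau(\PP\Vert\QQ;f).
\]
Let $\gap(f)=\tau(\PP\Vert\QQ)-\tau(\PP\Vert\QQ;f)$. A critic with gap zero is optimal. The divergence is strict if $\tau(\PP\Vert\cdot)$ attains its infimum only at $\PP$.
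\end{definition}

The next two definitions apply to any function $D:\mathcal P(X)^2\to\R$.

\begin{definition}[Smoothness]\label{D:smooth}
Let $L>0$. We call $D$ $L$-smooth if, for every $\PP$ and all $X$-valued random variables $Y_0,Y_1$, the function $t\mapsto D(\PP\Vert\law((1-t)Y_0+tY_1))$ is differentiable on $[0,1]$ and its derivative is Lipschitz with constant $L\,\E|Y_1-Y_0|^2$.
\end{definition}

\begin{definition}[Distortion]\label{D:dist}
We say that $D$ has distortion at most $\kappa$ if $W^2/(2\kappa)\le D\le W^2/2$. It has finite distortion if this holds for some $\kappa<\infty$ after $D$ is multiplied by a positive constant.
\end{definition}

A comparison with $W$ itself is impossible. If $D\ge0$ is $L$-smooth and vanishes on the diagonal, then $D(\delta_x\Vert\delta_y)\le L|x-y|^2/2$ for interior points $x$.

The following two assumptions are those of \cite{seward}. Our main theorem uses only the first.

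\begin{assumption}[Regular Generator]\label{A:1}
The set $\Theta\subseteq\R^m$ is open and $\QQ_\theta$ is the law of $g(\theta,z)$, $z\sim\mathbb Z$. Here $\mathbb Z$ has bounded support in $\R^d$, and $g:\Theta\times\R^d\to X$ is locally Lipschitz and differentiable in $\theta$. We put $A_\theta=\sup_{z\in\supp\mathbb Z}\Vert\partial_\theta g(\theta,z)\Vert_{\mathrm{op}}$.
\end{assumption}

\begin{assumption}[Disjoint Supports]\label{A:2}
The supports of the target and the generated distribution do not meet.
\end{assumption}

\section{Requirements Drawn From Related Work}\label{S:related}

The divergence of the original GAN is constant on pairs with disjoint supports. This led to the Wasserstein GAN \cite{arjovsky}, and to the first requirement of \cite{seward}.

\begin{requirement}[Equivalence to $W$]\label{R:1}
The divergence is strict, and $W(\PP,\QQ_k)\to0$ implies $\tau(\PP\Vert\QQ_k)\to\inf_\QQ\tau(\PP\Vert\QQ)$.
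\end{requirement}

A Wasserstein critic must be $1$-Lipschitz, which is hard to impose on a network. The penalties of \cite{gulrajani,petzka} avoid this constraint.

\begin{requirement}[Convex Parameter Set]\label{R:2}
The critic parameters $\vartheta$ with $f_\vartheta\in\mathcal F$ form a convex set.
\end{requirement}

Even an optimal critic may give no update. Houdard et al.\ \cite{houdard} show that the Wasserstein GAN gradient formula already fails when $\PP$ has two atoms and $\QQ_\theta$ has one, because the optimal potential has a kink at the generated point.

\begin{requirement}[Well Defined Update]\label{R:3}
For every $\theta$, the vector $\nabla_\theta\E_{\QQ_\theta}[f^*]$ exists and is the same for all optimal critics $f^*$.
\end{requirement}

Later work has produced smooth losses in three ways. The first is to regularize the coupling. For smooth costs, Sanjabi et al.\ \cite{sanjabi} prove that regularized transport is smooth in $\theta$, and that approximate dual solutions give approximate gradients with a square root error bound; see also \cite{houdard}. The Sinkhorn divergence \cite{feydy} removes the resulting bias on the diagonal. The second way is to regularize the critic. Chu, Minami and Fukumizu \cite{chu} give conditions on the optimal critic that imply smoothness, and enforce them with a Lipschitz bound, a smoothness bound and a kernel norm. Theorem \ref{T:nofinite} shows that none of these losses stays within a constant factor of $W^2$.

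The third way is the closest to ours. For use in Hamilton--Jacobi equations, Bertucci and Lions \cite{bertucci} apply a sup-convolution to $W_2^2$. In our normalization they obtain, for $L\ge1$, an $L$-smooth function within a factor $1+1/L$ of $W_2^2/2$. They rely on the semiconcavity of $W_2^2$, which $W^2$ lacks, and they consider neither critics nor the optimality of the factor. The two distances are not comparable: moving a mass $\eta$ by a unit distance costs $\eta$ in $W_2^2$ and $\eta^2$ in $W^2$.

We therefore ask for a quantitative form of Requirement \ref{R:1}. We know of no earlier adversarial divergence that fulfills it.

\begin{reqA}[Smooth Comparison With $W$]
The divergence is $L$-smooth for some $L$ and has finite distortion.
\end{reqA}

\begin{table}[ht]
\centering
\caption{Losses compared over all pairs of distributions on $X$. A dash means that we make no claim.}
\begin{tabular}{lccc}\toprule
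 & Exact gradient from critics & Smooth & Distortion\\\midrule
$W^2/2$ with the WGAN critic \cite{arjovsky} & no & no & $1$\\
FOGAN \cite{seward} & no & -- & $\infty$\\
Entropic and Sinkhorn, smooth cost \cite{sanjabi,feydy} & yes & yes & $\infty$\\
Squared Gaussian kernel distance; \cite{chu} & yes & yes & $\infty$\\
Smoothed $W_2^2$ \cite{bertucci} & -- & yes & $\infty$\\
$\tau_\lambda$ (this paper) & yes & $L=1/\lambda$ & $1+2\lambda$\\\bottomrule
\end{tabular}
\end{table}

\section{Exact Update Rule Requirement}\label{S:update}

When all terms exist, the envelope theorem gives
$\nabla_\theta\tau=-\nabla_\theta\E_{\QQ_\theta}[f^*]-\nabla_\theta\E_{\PP\otimes\QQ_\theta}[r_{f^*}]$
for a frozen optimal critic $f^*$. The last requirement of \cite{seward} asks that the second term be parallel to the first.

\begin{requirement}[Low Variance Update]\label{R:4}
There is a constant $\gamma$ such that every optimal critic satisfies
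$\nabla_\theta\E_{\PP\otimes\QQ_\theta}[r_{f^*}]\approx\gamma\nabla_\theta\E_{\QQ_\theta}[f^*]$.
\end{requirement}

The FOGAN divergence $\tau_F$ is the supremum over $f\in C^1(X)$ of
\begin{equation}\label{E:fogan}
\tau_F(\PP\Vert\QQ;f)=\underbrace{\E_\PP[f]-\E_\QQ[f]-\lambda\,\E_{\PP\otimes\QQ}\frac{(f(x)-f(y))^2}{|x-y|}}_{\tau_P(\PP\Vert\QQ;f)}
-\mu\,\E_\QQ\big[(|\nabla f|-|G_f|)^2\big],
\end{equation}
where $\lambda,\mu>0$ and
\[
G_f(y)=\E_{x\sim\PP}\Big[(x-y)\frac{f(x)-f(y)}{|x-y|^3}\Big]\Big/\E_{x\sim\PP}\Big[\frac1{|x-y|}\Big].
\]
It is applied to the stretched distribution $\QQ'_\theta$, the law of $(1-\alpha)y+\alpha x$ for independent $y\sim\QQ_\theta$, $x\sim\PP$ and $\alpha\sim\mathcal U([0,\varepsilon])$, with $\varepsilon$ small.

Two examples, both within Assumptions \ref{A:1} and \ref{A:2}, show that \cite[Theorem 2]{seward} does not hold as stated. They are worked out in Lemmas \ref{L:sphere} and \ref{L:ascent} of the Appendix.
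\begin{itemize}
\item Let $\PP$ and $\QQ_\theta$ be uniform on the concentric spheres of radii $1$ and $\theta<1$ in $\R^3$. Then $W=1-\theta$, but $\tau_F\ge1/(4\lambda)$. So Requirement \ref{R:1} fails.
\item Let $\PP=\frac12(\delta_{-1}+\delta_1)$ and $\QQ_\theta=\mathcal U([\theta,\frac12])$. Then $\partial_\theta\tau_F=(1-2\theta)/(48\lambda)$, while the update is $(1+10\theta)/(48\lambda)$. At $\theta=0$ the update equals the gradient, not its negative. It changes sign at $\theta=-1/10$ and the gradient does not, so no choice of $\gamma$ helps. A small stretch does not change these conclusions.
\end{itemize}
A different divergence is thus needed. We will demand an exact update from it, together with an error bound for critics that are not optimal.

\begin{reqB}[Exact and Stable Update]
Optimal critics exist, and there is a constant $C$ with the following property. For every $\PP$, every family satisfying Assumption \ref{A:1}, every $\theta$ and every $f\in\mathcal F$, both gradients below exist and
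\[
\big|\nabla_\theta\tau(\PP\Vert\QQ_\theta)+\nabla_\theta\E_{\QQ_\theta}[f]\big|\le CA_\theta\sqrt{\gap(f)} .
\]
\end{reqB}

\section{Shifted Wasserstein Divergence}\label{S:shifted}

As the generated points move, $W$ has two kinds of kinks. A convex kink occurs when a generated point crosses a target point, and we remove it by rounding off the cost. A concave kink occurs when the optimal coupling switches, and we remove it by letting an adversary shift each generated point $y$ to $y-\lambda q(y)$ at a quadratic price. We apply both operations inside the formula $W^2/2=\max_{s\ge0}(sW-s^2/2)$.

Fix $\lambda>0$. For $s\ge0$ and $v,q\in\R^n$, define the Huber function and the shifted cost by
\begin{align*}
H_s(v)&=\min_{w\in\R^n}\Big\{s|w|+\frac{|v-w|^2}{4\lambda}\Big\}
=\begin{cases}|v|^2/(4\lambda)&|v|\le2\lambda s,\\ s|v|-\lambda s^2&|v|\ge2\lambda s,\end{cases}\\
c_s(v,q)&=H_s(v+\lambda q)-\tfrac\lambda2|q|^2 .
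\end{align*}

\begin{definition}[Shifted Wasserstein Divergence]\label{D:shifted}
For $\pi\in\Pi(\PP,\QQ)$, $s\ge0$ and $q\in L^2(\QQ;\R^n)$, put
\[
\LL(\pi;s,q)=\int c_s(x-y,q(y))\,d\pi(x,y)-\frac{s^2}2,\qquad
\tau_S(\PP\Vert\QQ)=\sup_{s,q}\;\inf_{\pi}\;\LL(\pi;s,q).
\]
\end{definition}

\begin{theorem}\label{T:shifted}
Let $\PP,\QQ\in\mathcal P(X)$.
\begin{enumerate}
\item[(a)] $W^2/(2(1+2\lambda))\le\tau_S\le W^2/2$.
\item[(b)] The supremum is attained at a unique pair $(s^*,q^*)$, and $|q^*|\le s^*\le\sqrt{2\tau_S(\PP\Vert\QQ)}$ holds $\QQ$-almost surely.
\item[(c)] Let $Y_0,Y_1$ be $X$-valued random variables with laws $\QQ_0,\QQ_1$ and optimal shifts $q_0^*,q_1^*$. With $\Delta=Y_1-Y_0$,
\begin{gather}
\big|\tau_S(\PP\Vert\QQ_1)-\tau_S(\PP\Vert\QQ_0)+\E\langle q_0^*(Y_0),\Delta\rangle\big|\le\frac{\E|\Delta|^2}{2\lambda},\label{E:taylor}\\
\E|q_1^*(Y_1)-q_0^*(Y_0)|^2\le\frac{\E|\Delta|^2}{\lambda^2}.\label{E:lip}
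\end{gather}
In particular, $\tau_S$ is $1/\lambda$-smooth.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{S:proofs}.
\end{proof}

The smoothing device is not ours. Rounding and shifting are the inf- and sup-convolutions of \cite{lasry}, applied to random variables as in \cite{bertucci}. For fixed $s$, maximizing over $q$ first gives a weak transport cost in the sense of \cite{gozlan}. It remains to show that $\tau_S$ can be computed by a critic, and that it is optimal.

\section{First Order Shifted Wasserstein Divergence}\label{S:fo}

Dualizing the coupling in Definition \ref{D:shifted} leaves a potential and a shift as separate unknowns. We tie them together by using the critic's own gradient as the shift. The price paid for a wrong shift then becomes a price for wrong first order information. To fit Definition \ref{D:adv}, we store the scalar $s$ in the critic's additive constant, which plays no other role.

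\begin{definition}[First Order Shifted Wasserstein Divergence]\label{D:fo}
Fix a point $o\in X$. Let $\mathcal F=C^1(X)$, $s_f=|f(o)|$ and
\[
r_f(x,y)=\frac{s_f^2}2+\max_{y'\in X}\Big[f(x)-f(y')-c_{s_f}\big(x-y',\nabla f(y')\big)\Big].
\]
We write $\tau_\lambda$ for the resulting critic based adversarial divergence. Its update direction is $\nabla_\theta\E_{\QQ_\theta}[f]$.
\end{definition}

\begin{theorem}\label{T:main}
Let $\lambda>0$ and let $\PP,\QQ\in\mathcal P(X)$ be arbitrary.
\begin{enumerate}
\item[(a)] An optimal critic exists, and $\tau_\lambda(\PP\Vert\QQ)=\tau_S(\PP\Vert\QQ)$. Hence $\tau_\lambda$ is $1/\lambda$-smooth and has distortion at most $1+2\lambda$.
\item[(b)] Every $f\in C^1(X)$ satisfies $\E_\QQ|\nabla f-q^*|^2\le4\gap(f)/\lambda$.
\end{enumerate}
Now let $(\QQ_\theta)$ satisfy Assumption \ref{A:1}.
\begin{enumerate}
\item[(c)] The map $\theta\mapsto\tau_\lambda(\PP\Vert\QQ_\theta)$ is differentiable everywhere, and for every $f\in C^1(X)$,
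\[
\big|\nabla_\theta\tau_\lambda(\PP\Vert\QQ_\theta)+\nabla_\theta\E_{\QQ_\theta}[f]\big|\le2A_\theta\sqrt{\gap(f)/\lambda}.
\]
\item[(d)] For an optimal critic $f^*$ and independent $z_1,\dots,z_b\sim\mathbb Z$, the mini-batch update $\frac1b\sum_i\nabla_\theta f^*(g(\theta,z_i))$ has mean $-\nabla_\theta\tau_\lambda(\PP\Vert\QQ_\theta)$ and total variance at most $2A_\theta^2\,\tau_\lambda(\PP\Vert\QQ_\theta)/b$.
\item[(e)] If $\Theta$ is convex, $A_\theta\le A$, and $\partial_\theta g$ is $B$-Lipschitz in $\theta$, then $\nabla_\theta\tau_\lambda(\PP\Vert\QQ_\theta)$ is Lipschitz with constant $A^2/\lambda+BR$.
\end{enumerate}
The divergence fulfills Requirements \ref{R:1} to \ref{R:4}, the last with equality and $\gamma=0$, as well as Requirements $1^+$ and $4^+$.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{S:proofs}.
\end{proof}

Part (b) needs no bound on the Lipschitz constant or the curvature of $f$. The variance in (d) tends to zero as $\QQ_\theta$ approaches $\PP$.

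Like the penalties of \cite{zhou,terjek}, ours contains a maximum, which may be hard to evaluate. When the target is a training set, the maximum can be replaced by a hinge on sampled pairs, in the manner of \cite{petzka}. One can also learn the critic by stochastic convex optimization, as \cite{genevay} does for ordinary transport. For this, given a continuous function $u$ on $\supp\PP$ and $s\ge0$, let
\begin{equation}\label{E:F}
F_{u,s}(y)=\min_{q\in\R^n}\;\max_{x\in\supp\PP}\big[u(x)-c_s(x-y,q)\big],\qquad
J(u,s)=\E_\PP[u]-\E_\QQ[F_{u,s}]-\frac{s^2}2,
\end{equation}
and let $f_{u,s}=F_{u,s}-F_{u,s}(o)+s$. The minimization over $q$ is strongly convex.

\begin{theorem}\label{T:learn}
Let $\PP$ be uniform on $N$ points, identify functions on $\supp\PP$ with vectors in $\R^N$, and let $\QQ\in\mathcal P(X)$.
\begin{enumerate}
\item[(a)] The maximum over $u\in\R^N$, $f\in C^1(X)$ and $s\ge0$ of
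\[
\E_{x\sim\PP,\,y\sim\QQ}\Big[u(x)-f(y)-N\big(u(x)-f(y)-c_s(x-y,\nabla f(y))\big)_+\Big]-\frac{s^2}2
\]
is $\tau_\lambda(\PP\Vert\QQ)$. If $(u,f,s)$ comes within $\eta$ of it, the bounds in Theorem \ref{T:main}(b) and (c) hold with $\eta$ in place of $\gap(f)$. Under Assumption \ref{A:2} one may impose $u=f|_{\supp\PP}$.
\item[(b)] After $K$ steps of averaged projected stochastic supergradient ascent on $J$, each using one sample from $\QQ$, the output $(u,s)$ satisfies $\E\gap(f_{u,s})\le2R^2\sqrt{(N+1)/K}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{S:proofs}.
\end{proof}

For a training set, then, the steepest descent direction can be estimated to any accuracy without assuming access to an optimal critic. The cost grows with $N$, and so may the variance of the objective in (a). We make no claim about the gap reached by training a given neural network.

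\section{Optimality Results}\label{S:optimal}

\subsection{The Best Constant}

The next theorem applies to every function of two distributions, adversarial or not.

\begin{theorem}\label{T:lower}
In every dimension $n\ge1$, an $L$-smooth $D$ with distortion at most $\kappa$ has $\kappa\ge1+2/L$. If $W$ is replaced by $W_2$ in Definition \ref{D:dist}, then $\kappa\ge1+1/L$.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{S:proofs}.
\end{proof}

Thus for every $L>0$ the least distortion of an $L$-smooth loss is exactly $1+2/L$, and $\tau_{1/L}$ attains it. The second statement shows that the factor of Bertucci and Lions is optimal for $W_2$ when $L\ge1$.

\subsection{Earlier Losses}

\begin{theorem}\label{T:nofinite}
A function $D$ with any one of the following properties does not have finite distortion.
\begin{enumerate}
\item[(a)] Whenever $\PP$ is uniform on a finite set $S$, the function $D(\PP\Vert\cdot)$ on the simplex $\mathcal P(S)$ is twice differentiable at $\PP$.
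\item[(b)] There is a constant $\beta$ such that for all $\PP,\QQ_+,\QQ_-$,
\[
D(\PP\Vert\QQ_+)+D(\PP\Vert\QQ_-)-2D\big(\PP\Vert\tfrac12(\QQ_++\QQ_-)\big)\le\beta\,W(\QQ_+,\QQ_-)^2 .
\]
\item[(c)] $D$ is $L$-smooth for some $L$, and $D(\PP\Vert\QQ)$ depends only on $\PP-\QQ$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{S:proofs}.
\end{proof}

Property (a) holds for entropic transport and Sinkhorn divergences, which are $C^\infty$ in positive weights \cite{luise}. It also holds for squared kernel distances and for the expectation of any loss computed from mini-batches of a fixed size, such as \cite{fatras}, because these are polynomials in the weights. Property (b) follows from condition (D3) of \cite{chu}, which is shown there to bound the Bregman divergence of $D(\PP\Vert\cdot)$ by a multiple of $W^2$. Property (c) covers every smooth loss that is a function of an integral probability metric.

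\appendix
\section{Proofs}\label{S:proofs}

We use three published results.
\begin{itemize}
\item \emph{Minimax} \cite{sion}. Consider a real function on a product of two convex subsets of topological vector spaces, the first of them compact. If it is continuous and convex in the first variable, and continuous and concave in the second, then $\min\sup=\sup\min$.
\item \emph{Kantorovich duality} \cite[Theorem 5.10]{villani}. Let $\PP,\mathbb M$ be probability measures with compact supports, and let $k$ be a continuous cost. There are continuous functions $u,\psi$ on the two supports with $u(x)=\min_{w\in\supp\mathbb M}[\psi(w)+k(x,w)]$ and $\E_\PP[u]-\E_{\mathbb M}[\psi]=\min_{\pi\in\Pi(\PP,\mathbb M)}\int k\,d\pi$.
\item \emph{Stochastic ascent} \cite[Theorem 6.1]{bubeck}. Consider the expectation of a random concave $G$-Lipschitz function on a compact convex set that lies within distance $\rho$ of the starting point. With step size $\rho/(G\sqrt K)$, the average of $K$ projected stochastic supergradient iterates has expected error at most $\rho G/\sqrt K$.
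\end{itemize}

\begin{proof}[Proof of Theorem \ref{T:shifted}]
We rely on Lemmas \ref{L:cost} to \ref{L:twopoint} below.
\begin{itemize}
\item For (a), Lemma \ref{L:cost}(i) gives $\inf_\pi\LL(\pi;s,q)\le sW-s^2/2\le W^2/2$. Lemma \ref{L:cost}(ii) gives $\inf_\pi\LL(\pi;s,0)\ge sW-(\lambda+\frac12)s^2$, and we take $s=W/(1+2\lambda)$.
\item Part (b) is contained in Lemma \ref{L:saddle}.
\item For (c), let $d^2=\E|\Delta|^2$ and $e^2=\E|q_1^*(Y_1)-q_0^*(Y_0)|^2$. The right side of Eq.\ \ref{E:twopoint} is non-negative, which is Eq.\ \ref{E:lip}. By Eq.\ \ref{E:twopoint} and Cauchy--Schwarz, the left side of Eq.\ \ref{E:taylor} is at most $\frac{d^2}{4\lambda}-\frac\lambda4e^2+\frac12de\le\frac{d^2}{2\lambda}$.
\item Let $Y_t=Y_0+t\Delta$, with optimal shift $q_t^*$. By Eq.\ \ref{E:taylor}, the function in Definition \ref{D:smooth} has derivative $-\E\langle q^*_t(Y_t),\Delta\rangle$. By Eq.\ \ref{E:lip}, this derivative is $d^2/\lambda$-Lipschitz.\qedhere
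\end{itemize}
\end{proof}

\begin{lemma}[properties of the cost]\label{L:cost}
Let $s\ge0$ and $v,q,\Delta\in\R^n$.
\begin{enumerate}
\item[(i)] The function $(s,q)\mapsto c_s(v,q)+\frac\lambda4|q|^2$ is concave and at most $s|v|$.
\item[(ii)] $H_s$ is $s$-Lipschitz, $H_s(v)\ge s|v|-\lambda s^2$, and $\partial_sH_s(v)=(|v|-2\lambda s)_+$.
\item[(iii)] If $\hat q$ is the projection of $q$ onto the ball $\{|q|\le s\}$, then $c_s(v,\hat q)\ge c_s(v,q)+\frac\lambda2(|q|-s)_+^2$.
\item[(iv)] $c_s(v-\Delta,q+\Delta/\lambda)=c_s(v,q)-\langle q,\Delta\rangle-|\Delta|^2/(2\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the square in the definition of $H_s$ gives
\[
c_s(v,q)+\tfrac\lambda4|q|^2=\min_w\Big\{s|w|+\frac{|v-w|^2}{4\lambda}+\tfrac12\langle q,v-w\rangle\Big\}.
\]
This is a minimum of affine functions of $(s,q)$, and $w=v$ gives the bound in (i). Part (ii) is read off from the explicit formula for $H_s$. For $|q|>s$, the Lipschitz bound yields
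\[
c_s(v,\hat q)-c_s(v,q)\ge-\lambda s(|q|-s)+\tfrac\lambda2(|q|^2-s^2)=\tfrac\lambda2(|q|-s)^2,
\]
which is (iii). In (iv) the argument of $H_s$ is the same on both sides, and it remains to expand $\frac\lambda2|q+\Delta/\lambda|^2$.
\end{proof}

\begin{lemma}[saddle point]\label{L:saddle}
The supremum in Definition \ref{D:shifted} is attained at a unique $(s^*,q^*)$. There is $\pi^*\in\Pi(\PP,\QQ)$ such that for all $(s,q)$,
\begin{equation}\label{E:saddle}
\LL(\pi^*;s,q)\le\tau_S(\PP\Vert\QQ)-\tfrac12(s-s^*)^2-\tfrac\lambda4\E_\QQ|q-q^*|^2 .
\end{equation}
Moreover, $|q^*|\le s^*\le\sqrt{2\tau_S(\PP\Vert\QQ)}$ holds $\QQ$-almost surely.
\end{lemma}

\begin{proof}
Let $\mathcal K=[0,\infty)\times L^2(\QQ;\R^n)$. By Lemma \ref{L:cost}(ii), $\LL(\pi;\cdot)$ is Lipschitz on bounded subsets of $\mathcal K$, uniformly in $\pi$. The affine map $\pi\mapsto\LL(\pi;s,q)$ is weakly continuous when $q$ is continuous. Continuous functions are dense in $L^2(\QQ;\R^n)$, so it is weakly continuous for every $q$. By Lemma \ref{L:cost}(i),
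\begin{equation}\label{E:strong}
(s,q)\mapsto\LL(\pi;s,q)+\tfrac12s^2+\tfrac\lambda4\E_\QQ|q|^2\quad\text{is concave and at most }sR .
\end{equation}
Since $\Pi(\PP,\QQ)$ is convex and weakly compact, the minimax theorem provides $\pi^*$ with $\sup_{\mathcal K}\LL(\pi^*;\cdot)=\tau_S$.

The function $\min_\pi\LL(\pi;\cdot)$ is concave and continuous, hence weakly upper semicontinuous. By Eq.\ \ref{E:strong} it tends to $-\infty$ at infinity, so it has a maximizer $(s^*,q^*)$. Then $\LL(\pi^*;s^*,q^*)\ge\tau_S$, so $(s^*,q^*)$ also maximizes $\LL(\pi^*;\cdot)$. Evaluating the latter at $(1-t)(s^*,q^*)+t(s,q)$ and using Eq.\ \ref{E:strong} gives
\[
\tau_S\ge(1-t)\tau_S+t\LL(\pi^*;s,q)+t(1-t)\Big[\tfrac12(s-s^*)^2+\tfrac\lambda4\E_\QQ|q-q^*|^2\Big].
\]
Subtract $(1-t)\tau_S$, divide by $t$ and let $t\downarrow0$. This proves Eq.\ \ref{E:saddle}, and with it uniqueness. Since $\LL(\pi^*;0,0)=0$, Eq.\ \ref{E:saddle} gives $(s^*)^2\le2\tau_S$. If $|q^*|>s^*$ with positive probability, then projecting $q^*$ would increase $\LL(\pi^*;s^*,\cdot)$ by Lemma \ref{L:cost}(iii), which is impossible.
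\end{proof}

The next inequality has the form of the extension condition for functions with Lipschitz gradient in \cite{legruyer}.

\begin{lemma}[two point inequality]\label{L:twopoint}
In the setting of Theorem \ref{T:shifted}(c), let $\tau_i=\tau_S(\PP\Vert\QQ_i)$ and $U_i=q_i^*(Y_i)$. Then
\begin{equation}\label{E:twopoint}
\Big|\tau_1-\tau_0+\tfrac12\E\langle U_0+U_1,\Delta\rangle\Big|\le\frac{\E|\Delta|^2}{4\lambda}-\frac\lambda4\E|U_1-U_0|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\pi^*$ be the coupling from Lemma \ref{L:saddle} for $\QQ_0$, and let $s$ be the optimal scalar for $\QQ_1$. Enlarge the probability space by a variable $\xi$ such that $(\xi,Y_0)\sim\pi^*$ and $\xi$ is conditionally independent of $Y_1$ given $Y_0$. Put $V=U_1-\Delta/\lambda$. The pair $(\xi,Y_1)$ couples $\PP$ and $\QQ_1$, so Lemma \ref{L:cost}(iv) gives
\begin{equation}\label{E:transfer}
\tau_1\le\E\,c_s(\xi-Y_1,U_1)-\frac{s^2}2
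=\E\,c_s(\xi-Y_0,V)-\frac{s^2}2-\E\langle U_1,\Delta\rangle+\frac{\E|\Delta|^2}{2\lambda}.
\end{equation}
Define $\bar q$ by $\bar q(Y_0)=\E[V\mid Y_0]$. By conditional independence, $\bar q(Y_0)=\E[V\mid\xi,Y_0]$ as well. Apply Jensen's inequality given $(\xi,Y_0)$ to the concave function in Lemma \ref{L:cost}(i), and then use Eq.\ \ref{E:saddle}:
\begin{align*}
\E\,c_s(\xi-Y_0,V)-\tfrac12s^2
&\le\LL(\pi^*;s,\bar q)-\tfrac\lambda4\E|V-\bar q(Y_0)|^2\\
&\le\tau_0-\tfrac\lambda4\E|\bar q(Y_0)-U_0|^2-\tfrac\lambda4\E|V-\bar q(Y_0)|^2
=\tau_0-\tfrac\lambda4\E|V-U_0|^2 .
\end{align*}
Insert this into Eq.\ \ref{E:transfer} and expand $|V-U_0|^2=|U_1-U_0-\Delta/\lambda|^2$. The result is Eq.\ \ref{E:twopoint} without the absolute value. Exchanging the indices $0$ and $1$ reverses the sign of the expression on the left and leaves the right side unchanged.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
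We rely on Lemmas \ref{L:transform} and \ref{L:exist} below. The term $f(x)$ cancels in Definition \ref{D:fo}, leaving
\begin{equation}\label{E:value}
\tau_\lambda(\PP\Vert\QQ;f)=\E_{x\sim\PP}\min_{y'\in X}\big[f(y')+c_{s_f}(x-y',\nabla f(y'))\big]-\E_\QQ[f]-\tfrac12s_f^2 .
\end{equation}
\begin{itemize}
\item Draw $(x,y)\sim\pi^*$ and take $y'=y$ in Eq.\ \ref{E:value}. By Eq.\ \ref{E:saddle}, every $f\in C^1(X)$ satisfies
\begin{equation}\label{E:upper}
\tau_\lambda(\PP\Vert\QQ;f)\le\LL(\pi^*;s_f,\nabla f)\le\tau_S(\PP\Vert\QQ)-\tfrac\lambda4\E_\QQ|\nabla f-q^*|^2 .
\end{equation}
\item The function $f=f_{u,s}$ has $s_f=s$. By Lemma \ref{L:transform} it lies in $C^1(X)$, and by Eqs.\ \ref{E:value} and \ref{E:feasible},
\begin{equation}\label{E:lower}
\tau_\lambda(\PP\Vert\QQ;f_{u,s})\ge J(u,s).
\end{equation}
Lemma \ref{L:exist} provides $u$ with $J(u,s^*)\ge\tau_S(\PP\Vert\QQ)$. Together with Eq.\ \ref{E:upper}, this proves (a) and (b).
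\item The map $g$ is Lipschitz on the product of a compact neighborhood of $\theta$ with $\supp\mathbb Z$. By dominated convergence, $\theta\mapsto Y_\theta=g(\theta,\cdot)$ is differentiable as a map into $L^2(\mathbb Z;\R^n)$. Eq.\ \ref{E:taylor} then gives the first of the formulas
\begin{equation}\label{E:grads}
\nabla_\theta\tau_\lambda(\PP\Vert\QQ_\theta)=-\E\big[(\partial_\theta g)^\top q_\theta^*(Y_\theta)\big],\qquad
\nabla_\theta\E_{\QQ_\theta}[f]=\E\big[(\partial_\theta g)^\top\nabla f(Y_\theta)\big],
\end{equation}
and dominated convergence gives the second. Now (c) follows from (b) and Cauchy--Schwarz.
\item For an optimal critic, (b) gives $\nabla f^*=q_\theta^*$ almost surely under $\QQ_\theta$. By Eq.\ \ref{E:grads} and Theorem \ref{T:shifted}(b), each summand in (d) has mean $-\nabla_\theta\tau_\lambda$ and squared norm at most $2A_\theta^2\tau_\lambda$. This proves (d).
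\item For (e), compare the first formula in Eq.\ \ref{E:grads} at $\theta$ and $\theta'$. Changing the shift costs at most $A^2|\theta-\theta'|/\lambda$, by Eq.\ \ref{E:lip}. Changing the Jacobian costs at most $BR|\theta-\theta'|$, because $|q^*|\le\sqrt{2\tau_S}\le W\le R$.
\item Requirements \ref{R:1} and $1^+$ follow from (a). Requirements \ref{R:3} and $4^+$ follow from (a) and (c). Requirement \ref{R:2} holds because $\mathcal F=C^1(X)$, so every parameter of a $C^1$ network is admissible. Finally, $r_f(x,y)$ does not depend on $y$, so $\nabla_\theta\E_{\PP\otimes\QQ_\theta}[r_f]=0$. This is Requirement \ref{R:4} with $\gamma=0$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[the best shift is the gradient]\label{L:transform}
The function $F=F_{u,s}$ lies in $C^1(\R^n)$. The unique minimizer in Eq.\ \ref{E:F} is $q=\nabla F(y)$, and its norm is at most $s$. Consequently,
\begin{equation}\label{E:feasible}
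u(x)\le F(y)+c_s(x-y,\nabla F(y))\qquad\text{for all }x\in\supp\PP,\ y\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}
The function being minimized is continuous in $(y,q)$, and strongly convex in $q$ by Lemma \ref{L:cost}(i). So it has a unique minimizer $q(y)$, and $|q(y)|\le s$ by Lemma \ref{L:cost}(iii). If $y_k\to y$, every limit point of the bounded sequence $q(y_k)$ is a minimizer at $y$. Hence $q(\cdot)$ is continuous.

Use $q(y)+\Delta/\lambda$ as a competitor at $y+\Delta$. By Lemma \ref{L:cost}(iv), this gives the right inequality in
\[
\langle q(y+\Delta),\Delta\rangle-\frac{|\Delta|^2}{2\lambda}\le F(y+\Delta)-F(y)\le\langle q(y),\Delta\rangle+\frac{|\Delta|^2}{2\lambda}.
\]
Exchanging the two points gives the left one. By continuity of $q(\cdot)$, it follows that $\nabla F=q(\cdot)$.
\end{proof}

\begin{lemma}[existence]\label{L:exist}
There is an $s^*$-Lipschitz function $u$ on $\supp\PP$ with $J(u,s^*)\ge\tau_S(\PP\Vert\QQ)$.
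\end{lemma}

\begin{proof}
Let $w(y)=y-\lambda q^*(y)$, and let $\mathbb M$ be its law under $\QQ$. Since $q^*$ is bounded, $\mathbb M$ has compact support. Take $u,\psi$ from Kantorovich duality for $\PP$, $\mathbb M$ and $k(x,w)=H_{s^*}(x-w)$. As a minimum of $s^*$-Lipschitz functions, $u$ is $s^*$-Lipschitz.

By gluing, every coupling of $\PP$ and $\mathbb M$ is the law of $(x,w(y))$ under some $\pi\in\Pi(\PP,\QQ)$. Also $c_{s^*}(x-y,q^*(y))=k(x,w(y))-\frac\lambda2|q^*(y)|^2$. Since $\min_\pi\LL(\pi;s^*,q^*)=\tau_S$, we obtain
\[
\E_\PP[u]-\E_{\mathbb M}[\psi]=\tau_S+\tfrac12(s^*)^2+\tfrac\lambda2\E_\QQ|q^*|^2 .
\]
Choosing $q=q^*(y)$ in Eq.\ \ref{E:F} shows that $F_{u,s^*}(y)\le\psi(w(y))+\frac\lambda2|q^*(y)|^2$ for $\QQ$-almost every $y$. Integrating this against $\QQ$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:learn}]
(a) Let $V(x,y)=u(x)-f(y)-c_s(x-y,\nabla f(y))$. Each atom of $\PP$ has mass $1/N$, and $\pi^*(\{x\}\times\cdot)\le\QQ$. Therefore $\pi^*\le N\,\PP\otimes\QQ$ and $N\,\E_{\PP\otimes\QQ}[V_+]\ge\int V\,d\pi^*$. So the objective is at most $\LL(\pi^*;s,\nabla f)$. Eq.\ \ref{E:saddle} bounds this by $\tau_S-\frac\lambda4\E_\QQ|\nabla f-q^*|^2$.

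For $u$ from Lemma \ref{L:exist}, $s=s^*$ and $f=F_{u,s^*}$, Eq.\ \ref{E:feasible} gives $V\le0$, so the value $\tau_S=\tau_\lambda$ is attained. The error bounds now follow as in Theorem \ref{T:main}. Under Assumption \ref{A:2}, we can add to this $f$ smooth bumps supported away from $\supp\QQ$ so that it agrees with $u$ on $\supp\PP$. This does not change the objective.

(b) Adding a constant to $u$ does not change $J$, and $s^*\le R$. By Lemma \ref{L:exist} and Eq.\ \ref{E:lower}, the maximum of $J$ over the box $[0,R^2]^N\times[0,R]$ is $\tau_\lambda(\PP\Vert\QQ)$, and $\gap(f_{u,s})\le\max J-J(u,s)$.

Fix $y\in X$. By Lemma \ref{L:cost}(i), the expression minimized in Eq.\ \ref{E:F} is jointly convex in $(u,s,q)$. So $F_{u,s}(y)$ is convex in $(u,s)$. It is continuous on the box, since $q$ may be restricted to $|q|\le R$. It is $1$-Lipschitz in $u$ and non-increasing in $s$.

It is also $R$-Lipschitz in $s$. To see this, let $0<s\le s'\le2s$, and let $q'$ be the minimizer for $s'$, so that $|q'|\le2s$. For $\sigma\in[s,s']$, Lemma \ref{L:cost}(ii) gives $\partial_\sigma H_\sigma(x-y+\lambda q')\le R$. Using $q'$ as a competitor for $s$ gives $F_{u,s}(y)\le F_{u,s'}(y)+R(s'-s)$. Chaining these bounds and using continuity at $s=0$ covers all of $[0,R]$.

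In the variables $(u/R^2,s/R)\in[0,1]^{N+1}$, the function $\E_\PP[u]-F_{u,s}(y)-s^2/2$ is thus concave and $4R^2$-Lipschitz. Run the ascent in these variables from the center of the cube, so that $\rho=\frac12\sqrt{N+1}$ and $G=4R^2$.
\end{proof}

For the next two proofs we work on bounded intervals of the real line. This loses nothing: an interval shrunk by a small factor $h$ fits into $X$, and $h^{-2}D$ on the shrunken measures satisfies every hypothesis with the same constants. On the line, $W$ is the $L^1$ distance between distribution functions.

\begin{proof}[Proof of Theorem \ref{T:lower}]
We build a linear motion of the generated points along which $W$ is close to a sawtooth. Fix $M\in\mathbb N$ and put $T=2M+1$. Let $I$ be uniform on $\{1,\dots,k\}$, and let $\sigma$ be an independent uniform sign. For $t\in[0,T]$, put
\[
\PP^0=\law(2I),\qquad\QQ^0_t=\law(2I+\sigma t),
\]
and let $d(t)$ be the distance from $t$ to the even integers. We claim that for $p=1,2$,
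\begin{equation}\label{E:saw}
W_p(\PP^0,\QQ^0_t)\to d(t)\qquad(k\to\infty).
\end{equation}
Every atom of $\QQ^0_t$ is at distance at least $d(t)$ from $\supp\PP^0$, which gives the lower bound. For the upper bound, let $2i$ be an even integer nearest to $t$, so that $W_p(\QQ_t^0,\law(2I+2i\sigma))\le d(t)$. Reflect the atoms of $\law(2I+2i\sigma)$ that lie outside $[1,2k+1]$ in the nearer endpoint. For $k\ge2i$ the result is $\PP^0$, and a mass $i/k$ has moved by at most $4i$. This proves Eq.\ \ref{E:saw}.

Now put $w=L/2$ and add a distant pair of atoms:
\[
\PP=(1-\tfrac1k)\PP^0+\tfrac1k\delta_{-T},\qquad
\QQ_t=(1-\tfrac1k)\QQ^0_t+\tfrac1k\delta_{-T-kw}.
\]
The new atoms lie to the left of all the others. Hence $W(\PP,\QQ_t)=w+(1-\frac1k)W(\PP^0,\QQ_t^0)\to w+d(t)$. The generated points move linearly with speed at most $1$, so $\phi(t)=D(\PP\Vert\QQ_t)$ has an $L$-Lipschitz derivative. Therefore
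\[
\sum_{i=1}^{2M}(-1)^i\big[\phi(i+1)-2\phi(i)+\phi(i-1)\big]
=\int_0^T\phi''(t)\sum_{i=1}^{2M}(-1)^i(1-|t-i|)_+\,dt\le\frac{LT}2,
\]
because the absolute value of the inner sum has integral $\frac12$ between consecutive integers.

As $k\to\infty$, we have $2\phi\ge(w+1)^2/\kappa-o(1)$ at odd integers and $2\phi\le w^2+o(1)$ at even integers. So each of the $2M$ terms on the left is at least $(w+1)^2/\kappa-w^2-o(1)$. Letting $k\to\infty$ and then $M\to\infty$ yields
\[
(w+1)^2/\kappa-w^2\le L/2=w .
\]
Hence $\kappa\ge1+1/w=1+2/L$.

For $W_2$, let $\phi(t)=D(\PP^0\Vert\QQ^0_t)$ and $0<h<1$. Smoothness gives $2\phi(1)\le\phi(1-h)+\phi(1+h)+Lh^2$. By Eq.\ \ref{E:saw}, $1/\kappa\le(1-h)^2+Lh^2$. The choice $h=1/(1+L)$ gives $\kappa\ge1+1/L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:nofinite}]
Suppose that, after multiplication by a constant, $D$ has distortion at most $\kappa$. In each case we derive an upper bound on an arbitrary integer $k$, which is absurd. The idea is the classical one by which cubes in $\ell_1$ fail to embed in Hilbert space \cite{enflo}.

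For (a) and (b), let $\PP$ be uniform on $\{1,\dots,2k\}$ and let $\nu_j=\delta_{2j}-\delta_{2j-1}$. For $0<t\le1/(2k)$ and any signs $\sigma_j$,
\[
W(\PP,\PP+t\nu_j)=t,\qquad W\Big(\PP,\PP+t\sum_{j=1}^k\sigma_j\nu_j\Big)=kt .
\]

(a) The function $D(\PP\Vert\cdot)$ has its minimum $0$ at the interior point $\PP$. So $D(\PP\Vert\PP+t\nu)=\frac12t^2\mathcal B(\nu)+o(t^2)$ for a quadratic form $\mathcal B$. The distortion bounds give $\mathcal B(\nu_j)\le1$ and $\mathcal B(\sum_j\sigma_j\nu_j)\ge k^2/\kappa$. Averaging over the signs gives $k^2/\kappa\le\sum_j\mathcal B(\nu_j)\le k$, so $k\le\kappa$.

(b) Starting from $\PP$, add $t\sigma_j\nu_j$ for $j=1,\dots,k$ in turn. The two choices at each step are at distance $2t$, so one of them increases $D$ by at most $2\beta t^2$. Hence $k^2t^2/(2\kappa)\le2k\beta t^2$, so $k\le4\kappa\beta$.

(c) Write $D(\PP\Vert\QQ)=D[\PP-\QQ]$. Take $k$ blocks of $k$ consecutive integers, with distance at least $3$ between blocks. Let $\rho_j$ put mass $1/(2k)$ on each point of block $j$, and let $\nu_j^\pm$ be $\rho_j$ minus its translate by $\pm1$. Then $\nu_j^\pm$ consists of two opposite atoms of mass $1/(2k)$ at distance $k$.

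We choose signs in turn and put $\zeta_j=\sum_{i\le j}\nu_i^{\sigma_i}$. The positive and negative parts of $\zeta_{j-1}$ each have mass at most $\frac12$. Adding $\rho_j$ and a suitable common atom to both, we can write $\zeta_{j-1}=\PP-\QQ$ with $\QQ\ge\rho_j$. Translate the part $\rho_j$ of $\QQ$ by $t\in[-1,1]$. This motion has mean squared speed $\frac12$, so
\[
D[\zeta_{j-1}+\nu_j^+]+D[\zeta_{j-1}+\nu_j^-]\le2D[\zeta_{j-1}]+L/2 .
\]
Choosing the better sign each time gives $D[\zeta_k]\le kL/4$. Any two distributions with difference $\zeta_k$ have $W=k/2$. Hence $k^2/(8\kappa)\le kL/4$, so $k\le2\kappa L$.
\end{proof}

We close with the two counterexamples from Section \ref{S:update}.

\begin{lemma}\label{L:sphere}
Let $X$ be the closed unit ball in $\R^3$ and let $\PP$ be uniform on its boundary. Then $\inf_\QQ\tau_F(\PP\Vert\QQ)=0$, but $\tau_F(\PP\Vert\QQ)\ge1/(4\lambda)$ for every $\QQ$ with compact support in the open ball. This includes the uniform distribution on any smaller concentric sphere, and its stretched version for $\varepsilon<1$.
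\end{lemma}

\begin{proof}
The zero critic shows that $\tau_F\ge0$. Since the penalties are non-negative, $\tau_F(\PP\Vert\PP)=0$. By Newton's shell theorem, $\E_{x\sim\PP}|x-y|^{-1}=1$ for $|y|<1$. Differentiating in $y$ gives $\E_{x\sim\PP}[(x-y)|x-y|^{-3}]=0$. Take a smooth $f$ that equals $0$ on $\supp\PP$ and $-1/(2\lambda)$ near $\supp\QQ$. Then $\nabla f=G_f=0$ on $\supp\QQ$, and Eq.\ \ref{E:fogan} gives $\tau_F(\PP\Vert\QQ;f)=\frac1{2\lambda}-\frac1{4\lambda}$.
\end{proof}

\begin{lemma}\label{L:ascent}
Let $X=[-1,1]$, $\PP=\frac12(\delta_{-1}+\delta_1)$ and $\QQ_\theta=\mathcal U([\theta,\frac12])$ for $|\theta|<\frac12$. Optimal critics for $\tau_F$ exist, and each of them satisfies
\[
\partial_\theta\tau_F(\PP\Vert\QQ_\theta)=\frac{1-2\theta}{48\lambda},\qquad
\partial_\theta\E_{\QQ_\theta}[f^*]=\frac{1+10\theta}{48\lambda}.
\]
If the divergence and the critic are computed with $\QQ'_\theta$, and the update with either $\QQ_\theta$ or $\QQ'_\theta$, the two derivatives tend to these values as $\varepsilon\to0$.
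\end{lemma}

\begin{proof}
First let $\QQ$ be any distribution with compact support in $(-1,1)$, with mean $a$ and variance $v$. Put $f(y)=(y^2-ay)/(2\lambda)$. For $x=\pm1$,
\[
\frac{f(x)-f(y)}{|x-y|}=\frac{1+x(y-a)}{2\lambda}.
\]
This averages to $1/(2\lambda)$ both over $x\sim\PP$ and over $y\sim\QQ$. Hence for every $h\in C^1(X)$,
\begin{gather*}
\tau_P(\PP\Vert\QQ;f+h)=\tau_P(\PP\Vert\QQ;f)-\lambda\,\E_{\PP\otimes\QQ}\frac{(h(x)-h(y))^2}{|x-y|},\\
\tau_P(\PP\Vert\QQ;f)=\tfrac12\big(\E_\PP[f]-\E_\QQ[f]\big)=\frac{1-v}{4\lambda}.
\end{gather*}
The gradient penalty vanishes at $f$, because
\[
G_f(y)=\frac{1-y^2}{4\lambda}\Big(\frac{1+y-a}{1-y}-\frac{1-y+a}{1+y}\Big)=\frac{2y-a}{2\lambda}=f'(y).
\]
So $\tau_F(\PP\Vert\QQ)=(1-v)/(4\lambda)$, the critic $f$ is optimal, and every optimal critic differs from $f$ by a constant on $\supp\QQ$. When $\supp\QQ$ is an interval of positive length, all optimal critics therefore have derivative $f'$ there.

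For $\QQ_\theta$ we have $a=(1+2\theta)/4$ and $v=(1-2\theta)^2/48$. The derivative of the divergence is $-\partial_\theta v/(4\lambda)$. With the critic frozen, the update is $(\partial_\theta v+a\,\partial_\theta a)/(2\lambda)$. These are the stated values.

For $\varepsilon<1$, the support of $\QQ'_\theta$ is a compact interval in $(-1,1)$ containing $[\theta,\frac12]$, so the first part applies to it. Its mean and variance are polynomials in $(\theta,\varepsilon)$ that reduce to $a$ and $v$ at $\varepsilon=0$. This proves the last claim.
\end{proof}

\end{document}
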